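# WHEN OPTIMISM FAILS IN RANDOM RANK-1 GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic gradient ascent (OGA) and extragradient (EG) converge to Nash equilibria in zero-sum games. For rank-1 games, Patris & Panageas (2024) obtain convergence by adding a binary search, and they exhibit a small random game on which plain OGA cycles numerically. We ask whether that game is the exception or the rule.

We study the $n\times n$ game $(A,-A+\theta ab^\top)$, where $A,a,b$ are standard Gaussian and $\theta$ is bounded, and prove a phase transition at $\theta=n^{-7/10}$. Below it, with high probability, the equilibrium is unique and attracts both algorithms locally. Above it, with high probability, every equilibrium is unstable for both algorithms at every step size. We also show that the expected number of equilibria is $\Theta(1+\theta\sqrt n)$, with exact asymptotics as $\theta\to0$. Learning therefore breaks down while the equilibrium is still unique.

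## 1 INTRODUCTION

The extragradient method (Korpelevich, 1976) and its optimistic relatives (Popov, 1980; Rakhlin & Sridharan, 2013) damp the rotations that keep gradient play from converging in zero-sum games. The first class beyond zero-sum in the hierarchy of Kannan & Theobald (2010) consists of the games $(A,B)$ in which $A+B$ has rank one. Such a game can be solved in polynomial time, although it may have exponentially many Nash equilibria (Adsul et al., 2021).

Patris & Panageas (2024) gave a learning algorithm for these games, which runs optimistic updates inside a search over a scalar $\lambda$. They motivate the search by a game that violates the Minty condition and by one randomly generated game on which OGA cycles in experiments. They also report that random games on which OGA provably cycles are difficult to construct. This leads to our question:

*Does optimism alone learn an equilibrium of a typical rank-1 game, and if not, how small a rank-one term suffices to defeat it?*

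The local stability of optimistic methods in a given game is governed by spectral conditions (Daskalakis & Panageas, 2018; Anagnostides et al., 2022; de Montbrun & Renault, 2022; Hadiji & Sachs, 2026). Those results do not say how often the conditions hold.

The literature on random games mostly treats two extremes. A Gaussian zero-sum game has one equilibrium, whose support and value are studied by Jonasson (2004), Cosson & Massoulié (2026) and Zhou (2026). With independent Gaussian payoffs, the expected number of equilibria is exponential (McLennan & Berg, 2005). Galla & Farmer (2013) use nonrigorous methods of statistical physics to study learning with entrywise correlated payoffs, where $A+B$ has full rank unless the game is zero-sum. We know of no earlier result that gives either the stability threshold or the order of the number of equilibria for random rank-1 games.

**Our contributions and Technical Overview.** We take $B=-A+\theta ab^\top$ with standard Gaussian $A,a,b$. Theorems 3.4 and 3.6 give the following picture. The last column holds with high probability, up to a factor $n^{\epsilon}$ in the threshold.

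| Strength | Expected number of equilibria | OGA and EG |
|---|---|---|
| $\theta\ll n^{-7/10}$ | $1+o(1)$ | converge locally |
| $n^{-7/10}\ll\theta\ll n^{-1/2}$ | $1+o(1)$ | unstable at every step size |
| $n^{-1/2}\lesssim\theta\lesssim1$ | $\Theta(\theta\sqrt n)$ | all equilibria unstable at every step size |

The main difficulty is that the support of an equilibrium depends on the whole game. We use a Kac–Rice formula, as McLennan (2005) does for random games and Ben Arous et al. (2021) do for stable equilibria of random vector fields. We normalize it by the $\lambda$-parameterized zero-sum games of Adsul et al. (2021). This yields an exact matrix model for the game as seen from an equilibrium (Lemma 3.2). Instability then comes from pairs of nearly equal small singular values, which the rank-one term turns into growing oscillations (Lemma 3.5).

## 2 PRELIMINARIES

### 2.1 NOTATION AND DEFINITIONS

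**Notation.** We write $\Delta_n$ for the probability simplex, $\mathbb 1$ for the all-ones vector, $e$ for the first coordinate vector, and $D_p=\operatorname{diag}(p,1,\dots,1)$. Norms are Euclidean or operator norms, and $\operatorname{rad}$ is the spectral radius. The standard normal density and distribution function are $\varphi$ and $\Phi$, with $\bar\Phi=1-\Phi$. We set $L=\log n$.

An event holds *with high probability* if its probability tends to one. It holds *with overwhelming probability* if it fails with probability $O(n^{-j})$ for every fixed $j$. All equilibria are exact Nash equilibria.

### 2.2 RANDOM RANK-1 GAMES

**Definition 2.1.** The random rank-1 game of strength $\theta$ is $(A,B)$ with $B=-A+\theta ab^\top$, where $A\in\mathbb R^{n\times n}$ and $a,b\in\mathbb R^n$ have independent standard Gaussian entries.

Throughout, $1/n\le\theta\le\bar\theta$ for an arbitrary constant $\bar\theta$. The letter $C$ denotes a constant that may depend on $\bar\theta$ and may change between occurrences.

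Each of $A$ and $B$ has a density, so the game is almost surely nondegenerate. An equilibrium therefore has supports $S,T$ of a common size $k$, and unused actions are strictly suboptimal. Put $d=k-1$. Let the columns of $U$, and those of $U'$, be orthonormal bases of $\mathbb 1^\perp\subset\mathbb R^k$, and define

$$\tilde A=U^\top A_{ST}U',\quad \tilde a=U^\top a_S,\quad \tilde b=U'^\top b_T,\quad \tilde B=-\tilde A+\theta\tilde a\tilde b^\top,$$

$$J=\begin{pmatrix}0&\tilde A\\ \tilde B^\top&0\end{pmatrix},\qquad \mathcal D=\frac{\det(-\tilde B)}{\det\tilde A}=1-\theta\,\tilde b^\top\tilde A^{-1}\tilde a .$$

Almost surely $J$ is invertible. Its spectrum is symmetric under negation. Neither the spectrum nor $\mathcal D$ depends on the bases. Empty determinants equal one.

**Lemma 2.2** (Shapley, 1974). *In a nondegenerate game, the sum of $\operatorname{sign}\mathcal D$ over all equilibria is one.*

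The usual form of this index is $(-1)^{k-1}\operatorname{sign}(\det A_{ST}\det B_{ST})$, after shifting the payoffs to be positive. The two forms agree because, for $U=U'$, we have $\det A_{ST}=k(x^\top Ay)\det\tilde A$, and likewise for $B$.

**Parameterized zero-sum games.** A profile $(x,y)$ is an equilibrium of $(A,B)$ exactly when it solves the zero-sum game $A-\lambda\mathbb 1b^\top$ for $\lambda=\theta a^\top x$ (Adsul et al., 2021). For each fixed $\lambda$, that zero-sum game almost surely has a unique equilibrium.

### 2.3 BASIC BACKGROUND ON OPTIMISTIC DYNAMICS

For $z=(x,y)$ let $F(z)=(Ay,B^\top x)$, and let $\Pi$ be the Euclidean projection onto $\Delta_n\times\Delta_n$. With step size $\eta>0$, the two algorithms are

$$z^{(t+1)}=\Pi\big(z^{(t)}+2\eta F(z^{(t)})-\eta F(z^{(t-1)})\big),\tag{OGA}$$

$$z^{(t+1)}=\Pi\big(z^{(t)}+\eta F(\Pi(z^{(t)}+\eta F(z^{(t)})))\big).\tag{EG}$$

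Near an equilibrium, every projection lands in the relative interior of its face, and on that face both algorithms are linear. An eigenvalue $\mu$ of $J$, with $\nu=\eta\mu$, contributes the *multipliers* $\frac12(1+2\nu\pm\sqrt{1+4\nu^2})$ to OGA and $1+\nu+\nu^2$ to EG.

We call the equilibrium *stable* if all multipliers have modulus less than one. In that case nearby trajectories converge to it exponentially. We call it *unstable* if some multiplier has modulus greater than one.

**Lemma 2.3.** *There is an absolute constant $C_1$ such that the following hold for both algorithms.*

*(a) If some eigenvalue satisfies $|\operatorname{Re}\mu|\operatorname{rad}(J)>C_1|\mu|^2$, the equilibrium is unstable for every $\eta>0$.*

*(b) If $\eta\operatorname{rad}(J)\le0.45$ and all eigenvalues satisfy $|\operatorname{Re}\mu|\le\eta|\mu|^2/C_1$, the equilibrium is stable.*

Projections are not invertible, so a trajectory could in principle land on the stable subspace of an unstable equilibrium. The next lemma excludes this.

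**Lemma 2.4.** *Almost surely, for all but countably many $\eta$, neither algorithm started at the uniform profile converges to an equilibrium that is unstable for it at step size $\eta$.*

## 3 LEARNING IN RANDOM RANK-1 GAMES

We first describe the mechanism behind the threshold and then state the results. The proofs are in Appendices A and B.

### 3.1 TECHNICAL CHALLENGES

Failure of the Minty condition does not by itself imply instability. A coordination game can violate it and still have strict pure equilibria, which are stable. The mechanism that matters here is a resonance.

**Example 3.1.** Let $\tilde A=\operatorname{diag}(\sigma-\Delta,\sigma+\Delta)$, $\tilde a=(1,1)$, $\tilde b=(-1,1)$ and $\theta=2\Delta$. The eigenvalues of $-\tilde A\tilde B^\top$ are $\sigma^2-\Delta^2\pm2i\Delta\sqrt{\sigma^2-\Delta^2}$. For $\Delta\ll\sigma$, the eigenvalues of $J$ are therefore close to $\pm i\sigma\pm\Delta$. Each step amplifies the oscillation by about $\eta\Delta$, whereas optimism damps it by only about $\eta^2\sigma^2/2$.

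The example suggests the exponent, by the following heuristic. The $l$-th smallest singular value is of order $l/\sqrt n$, and the largest forces $\eta\lesssim n^{-1/2}$. Growth thus beats damping for $l\lesssim\theta^{1/2}n^{3/4}$. A given gap is of order $\theta$ with probability about $\theta^2n$. We expect $\theta^{5/2}n^{7/4}$ harmful resonances, and this number equals one at $\theta=n^{-7/10}$.

A proof must address three further points. The matrix $\tilde A$ is neither Gaussian nor independent of $\tilde b$. Equilibria of small support must be excluded. Finally, the expected number of equilibria can grow polynomially, and all of them must be unstable.

### 3.2 MAIN RESULTS

We proceed in three steps: we identify the law of the game at an equilibrium, determine the typical parameters of that law, and analyze its spectrum.

The *record* of an equilibrium is $(k,x,y,\lambda,u,u')$. Here $x,y$ are restricted to their supports, $\lambda=\theta a^\top x$, and

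$$u=\frac{x^\top Ay}{\|y\|},\qquad u'=\frac{x^\top By}{\sqrt{\|x\|^2+\lambda^2}} .$$

A record determines $r=\|x\|$, $m=1/(r\sqrt k)$, $\bar m=\sqrt{1-m^2}$ and $\zeta=um$. Primes denote the same quantities for $(y,u')$. It also determines

$$\alpha=\frac{\lambda}{\theta r},\quad c=\frac1{\sqrt{1+\theta^2\alpha^2}},\quad \bar c=\theta\alpha c,\quad \beta=\frac{\sqrt k(\zeta'+c\zeta)}{\bar c},\quad \kappa=\sqrt{m^2+\bar m^2\bar c^2},$$

$$\tau=\frac{\bar m\bar m'cu'\sqrt k}{\kappa},\quad \gamma_1=\frac{c\bar c\bar m}{\kappa^2},\quad \gamma_2=\frac{cm}{\kappa},\quad \gamma_3=\bar m'\Big(\frac\beta{m'}-\frac{\bar cu'\sqrt k}{\kappa^2}\Big).$$

At an equilibrium, $\alpha=a^\top x/r$ and $\beta=b^\top y/r'$. We choose the first columns of $U$ and $U'$ along $x-\mathbb 1/k$ and $y-\mathbb 1/k$.

Given a record, let $\mathbb P^*$ be the law of

$$\tilde A=D_\kappa XD_{m'},\qquad \tilde a=\bar m\alpha e+D_mh,\qquad \tilde b=\gamma_1\tilde A^\top e+D_{m'}(\gamma_2g+\gamma_3e),\tag{1}$$

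where $X-\tau ee^\top\in\mathbb R^{d\times d}$ and $g,h\in\mathbb R^d$ are independent standard Gaussians. Let $\mathbb P^\sharp$ be $\mathbb P^*$ reweighted in proportion to $\det^2X$.

**Lemma 3.2** (The game seen from an equilibrium). *There are probability measures $P_\lambda$ on $(k,x,y,u,u')$ with the following property. Put $d\mathcal M=\frac{\varphi(\alpha)}{\theta r}\,dP_\lambda\,d\lambda$. Then every bounded function $f$ of the record and of $(\tilde A,\tilde a,\tilde b)$ satisfies*

$$\mathbb E\sum_{\text{equilibria}}f=\int\mathbb E^\sharp\big[|\mathcal D|\,f\big]\,d\mathcal M .$$

The measure $P_\lambda$ is the law of the solution of the parameterized zero-sum game. Its explicit density shows that equilibria have large supports and spread their mass over them.

**Lemma 3.3** (Regular records). *There are a set $\mathcal G$ of records, called regular, and a number $\varrho$ with $\theta+n^{-1/2}\le\varrho\le\theta+o(1)$, such that the expected number of equilibria with record outside $\mathcal G$ is $o(1)$ and the following hold.*

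1. *On $\mathcal G$, we have $m,m'\ge\frac12$, $|\alpha|\le C\sqrt L$ and $k\ge ne^{-C(1+|\alpha|)}$. In particular $d=n^{1-o(1)}$.*
2. *On $\mathcal G$, we have $|k/n-\frac12|+(|\tau|+|\gamma_3|)/\sqrt k\le C\varrho(1+|\alpha|)$.*
3. $\int_{\mathcal G}(1+|\alpha|)^4\,d\mathcal M\le C$.

These two lemmas already suffice to count the equilibria.

**Theorem 3.4.** *The number $N$ of equilibria satisfies $\mathbb EN=\Theta(1+\theta\sqrt n)$. Moreover,*

$$\mathbb EN=\big(1+O(\theta)+o(1)\big)\,\psi\big(\theta\sqrt{n/2}\big),\qquad \psi(s)=\frac2\pi\Big(s+\arctan\frac1s\Big).$$

*In particular, if $\theta\sqrt n\to0$, the equilibrium is unique with high probability.*

The last ingredient makes the resonance heuristic rigorous in both directions.

**Lemma 3.5.** *Fix $0<\epsilon\le1/10$ and put $\Lambda=n^{\epsilon/100}$. The following hold under $\mathbb P^\sharp$, uniformly over regular records.*

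*(a) If $\theta\ge n^{-7/10+\epsilon}$, then with overwhelming probability $\operatorname{rad}(J)\ge\sqrt d/5$ and some eigenvalue has $|\operatorname{Re}\mu|\ge\Lambda|\mu|^2/\sqrt d$.*

*(b) If $\theta\le n^{-7/10-\epsilon}$, then with probability $1-O(n^{-2\epsilon})$ every eigenvalue has $|\operatorname{Re}\mu|\le|\mu|^2/(\Lambda\sqrt d)$.*

Together these statements answer our question.

**Theorem 3.6** (Main Result). *Fix $\epsilon>0$. With high probability, the random rank-1 game has the following properties.*

*(a) If $n^{-7/10+\epsilon}\le\theta\le\bar\theta$, every equilibrium is unstable for OGA and EG at every step size $\eta>0$. From the uniform profile, for all but countably many $\eta$, the iterates of OGA do not converge and those of EG do not converge to an equilibrium.*

*(b) If $1/n\le\theta\le n^{-7/10-\epsilon}$, the equilibrium is unique, and it is stable for OGA and EG at step size $\eta=1/(5\sqrt n)$.*

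## 4 CONCLUSION

The nonconvergence observed by Patris & Panageas (2024) is the rule in large Gaussian rank-1 games. A rank-one term with entries of order $n^{-7/10+\epsilon}$ already causes it, and no smaller power of $n$ destroys local stability.

Several questions remain. Our stability statement is local, our count is in expectation, and we do not bound the Nash gap along a nonconvergent trajectory. Our analysis also uses the Euclidean geometry. Under optimistic multiplicative weights the linearization is reweighted by the equilibrium probabilities, and the threshold may be different.

## A APPENDIX

### A.1 PROOFS OF LEMMAS 2.3 AND 2.4

*Proof of Lemma 2.3.* (a) Suppose that no multiplier has modulus above one. This applies to both $\nu$ and $-\nu$. Then $|\nu|\le1$, because the two OGA multipliers have product $\nu$, and the EG multipliers at $\pm\nu$ differ by $2\nu$. Hence $\eta\le1/\operatorname{rad}(J)$.

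For small $\nu$, both algorithms have a multiplier $1+\nu+O(\nu^2)$. Using both signs gives $|\operatorname{Re}\nu|\le C_1|\nu|^2$. For $|\nu|$ bounded below, this inequality is trivial. Thus $|\operatorname{Re}\mu|\le C_1|\mu|^2/\operatorname{rad}(J)$ for every eigenvalue.

(b) At $\nu=iw$ with $w$ real and $|w|\le0.45$, the squared moduli are $\frac12(1\pm\sqrt{1-4w^2})$ and $1-w^2+w^4$. All moduli are therefore at most $1-w^2/3$. The multipliers are Lipschitz on $|\nu|\le0.45$, and the claim follows for large $C_1$. ∎

*Proof of Lemma 2.4.* For each pair of supports and each eigenvalue $\mu$ of the corresponding $J$, fix a left eigenvector $w$ as a function of $J$. Suppose that $z^{(t)}\to z^*$ and that $\mu$ has a multiplier of modulus above one. For large $t$ the iterates lie on the face of $z^*$, and $q_t=w^\top(z^{(t)}-z^*)$, computed in the bases $U,U'$, obeys the linear recursion. Its growing component must vanish. For EG this gives $q_t=0$, and for OGA it gives

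$$\big(2q_{t+1}-(1+2\eta\mu)q_t\big)^2=(1+4\eta^2\mu^2)\,q_t^2 .$$

Each projection agrees with the affine projection onto the affine hull of the face on which it lands. Once the sequence of faces is fixed, $z^{(t)}$ is therefore a polynomial in $\eta$. Its constant term belongs to a countable set that does not depend on the game.

If uncountably many $\eta$ were exceptional, infinitely many would share $z^*$, $\mu$, $t$ and the faces up to time $t+1$. The relations above would then be polynomial identities. Since $1+4\eta^2\mu^2$ has simple roots, both force $q_t\equiv0$. Setting $\eta=0$ puts $z^*$ in one of countably many proper affine subspaces determined by $J$. Given $J$, the solution of the indifference equations on fixed supports has a density (see A.2), so this event has probability zero. ∎

### A.2 PROOF OF LEMMA 3.2

Fix supports of size $k$, and for the moment fix $U=U'$. The indifference equations are $U^\top A_{ST}y=0$ and $U^\top B_{ST}^\top x=0$. Given all the other orthogonal components of the data, they define an affine bijection between $(x,y)$ and the nondegenerate Gaussian pair $(U^\top A_{ST}\mathbb 1,U^\top A_{ST}^\top\mathbb 1)/k$. Its Jacobian is $|\det\tilde A\det\tilde B|=|\mathcal D|\det^2\tilde A$.

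Changing variables gives the Kac–Rice formula. We integrate over $(x,y)$ the density of the two left-hand sides at zero, multiplied by the conditional expectation of $|\mathcal D|\det^2\tilde A\cdot f$ on the event that unused actions are suboptimal.

**The density.** Fix $(x,y)$ and write $\hat x=x/r$, $\hat y=y/r'$. The variable $\lambda$ has density $\varphi(\alpha)/(\theta r)$. Given $a$, the normalized payoff vectors are $A\hat y$ and $\bar cb-cA^\top\hat x$. They are standard Gaussian, with cross-covariance $-c\hat x\hat y^\top$. At an equilibrium they equal $u$ on $S$ and $u'$ on $T$, respectively, and are smaller elsewhere. Their coordinates off the supports are independent of one another and of $(A_{ST},a,b_T)$.

Put

$$\mathcal K=\frac{c^2\zeta^2+c^2\zeta'^2+2c\zeta\zeta'}{2\bar c^2}.$$

Disintegrating over $\lambda,u,u'$ and summing over supports gives the asserted formula with

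$$dP_\lambda=\binom nk^2k\Big(\frac c{rr'}\Big)^d[\varphi(u)\varphi(u')]^k[\Phi(u)\Phi(u')]^{n-k}\,\frac{e^{-k\mathcal K}}{|\bar c|}\,\mathbb E^*[\det{}^2\tilde A]\;dx\,dy\,du\,du',\tag{2}$$

provided that the conditional law is $\mathbb P^*$. Here $dx$ and $dy$ are $d$-dimensional surface measure.

For the zero-sum game $A-\lambda\mathbb 1b^\top$, the equilibrium conditions are the same and the Jacobian is $\det^2\tilde A$. So (2) is the law of its unique equilibrium, and $P_\lambda$ has mass one.

**The conditional law.** Restrict everything to the supports and return to the bases chosen in Section 3.2. Replace the first column $U_1$ of $U$ by $mU_1-\bar m\mathbb 1/\sqrt k$. This gives an orthonormal basis $V$ of $\hat x^\perp$ with

$$U=VD_m+\bar m\hat xe^\top,\qquad V^\top\mathbb 1=-\bar m\sqrt k\,e .$$

Define $V'$ in the same way. We condition on

$$a^\top\hat x=\alpha,\qquad A\hat y=u\mathbb 1,\qquad \bar cb-cA^\top\hat x=u'\mathbb 1 .$$

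This leaves $h=V^\top a$, $G=V^\top AV'$ and $g^0=V'^\top(cb+\bar cA^\top\hat x)$ independent and standard Gaussian. It also gives $b^\top\hat y=\beta$ and

$$V'^\top b=cg^0-\bar c\bar m'u'\sqrt k\,e,\qquad V'^\top A^\top\hat x=\bar cg^0+c\bar m'u'\sqrt k\,e .$$

Since $U^\top A\hat y=0$, we have

$$\tilde A=\big(D_mG+\bar m\,e\,\hat x^\top AV'\big)D_{m'},\qquad \tilde b=D_{m'}V'^\top b+\bar m'\beta e,\qquad \tilde a=D_mh+\bar m\alpha e.$$

Finally, rotate the pair $(G^\top e,g^0)$. Take $(mG^\top e+\bar m\bar cg^0)/\kappa$ as the first row of $X-\tau ee^\top$, keep the other rows of $G$, and put $g=(mg^0-\bar m\bar cG^\top e)/\kappa$. Substitution, using $\kappa^2+\bar m^2c^2=1$, yields (1). ∎

**Consequences of the model.** Expanding the determinant in $\tau$ gives

$$\mathbb E^*\det{}^2X=(d+\tau^2)(d-1)!,\qquad \mathbb E^\sharp(X^{-1})_{11}=\frac{\tau}{d+\tau^2}.\tag{3}$$

A row of $X^{-1}$ has norm $1/\ell$, where $\ell$ is the distance from the corresponding column of $X$ to the span of the others. Moreover, $|\det X|$ is $\ell$ times the volume spanned by those other columns. Given them, $\mathbb E^*\ell^2\ge1$. Hence every row of $X^{-1}$, and likewise every column, has mean squared norm at most one under $\mathbb P^\sharp$. For a column other than the first, $\ell$ has law $\chi_3$ under $\mathbb P^\sharp$.

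Put $\Gamma=2k(1+|\alpha|+|u|+|u'|)$. Since $\kappa\ge m$ and $m,m'\ge k^{-1/2}$, it follows that

$$\mathbb E^\sharp\mathcal D^2\le\Gamma^C(1+\beta^2),\qquad \mathbb E^\sharp|\mathcal D|\le\Gamma^C/|\bar c| .\tag{4}$$

### A.3 PROOF OF LEMMA 3.3

**Step 1: comparison with thresholded Gaussians.** The comparison is in the spirit of Gordon (1985), but we need it for densities.

Draw $n$ standard Gaussians. Let $k$ be the number that exceed $u$, and let $x$ be the vector of their excesses, normalized to sum to one. For $k\ge1$, the law of $(k,x)$ is

$$Q_u(k,dx)=\binom nk\Phi(u)^{n-k}\varphi(u)^k\,\frac{I(\zeta)}{\sqrt k\,r^k}\,dx,\qquad I(\zeta)=\int_0^\infty \ell^{\,d}e^{-\sqrt k\zeta\ell-\ell^2/2}\,d\ell .$$

Define $p,p'>0$ by $1/p-p=\zeta$ and $1/p'-p'=\zeta'$, and put $q=c/(pp')$. In the variable $\log\ell$, the integrand peaks at $\ell=p\sqrt k$. Within distance one of the peak, its logarithm has second derivative $O(k+k\zeta^2)$. Therefore

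$$I(\zeta)\ge\Gamma^{-C}(p\sqrt k)^ke^{-k+kp^2/2}.$$

Combining this with (2), (3) and Stirling's formula, and changing variables from $\lambda$ to $\alpha$, we obtain

$$d\mathcal M\le\frac{\Gamma^C}{|\bar c|}\,e^{-k\Psi}\,\varphi(\alpha)\,d\alpha\,du\,du'\,Q_u(k,dx)\,Q_{u'}(k,dy),\tag{5}$$

where $\Psi=\mathcal K+\frac12(p^2+p'^2)-1-\log q$. Substituting $c=qpp'$ and expanding gives

$$\Psi=q-1-\log q+(1-q)^2\,\frac{p^2+p'^2+2cpp'}{2\bar c^2}\ \ge\ q-1-\log q+\frac{c(1-q)^2}{q\bar c^2}\ \ge\ 0.\tag{6}$$

Under $Q_u$, the variable $k$ is binomial with mean $n\bar\Phi(u)$. Given $k$, the excesses are independent copies of a nonnegative log-concave variable $Y$, so $\mathbb EY^j\le j!(\mathbb EY)^j$. If their mean is at least $0.9\,\mathbb EY$ and their mean square is at most $3(\mathbb EY)^2$, then $m>\frac12$. Moment bounds for independent sums thus give, uniformly in $u$,

$$Q_u(m<\tfrac12\mid k)=O(k^{-j})\quad\text{for every fixed }j.\tag{7}$$

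**Step 2: crude exclusions.** Call a set of records *negligible* if the expected number of equilibria with record in it is $o(1)$.

Since $n^{-1/2}\le r\le1$, the measure $\mathcal M$ is at most $\sqrt n$ times the probability law that draws $\lambda\sim N(0,\theta^2)$ and then samples from $P_\lambda$. Under that law, $|u|,|u'|,|\beta|\le\|A\|_F+\|b\|$ and $|\lambda|/\theta\le|\alpha|\le\sqrt n|\lambda|/\theta$. By (4), $\int\mathbb E^\sharp\mathcal D^2\,d\mathcal M\le n^C$. Cauchy–Schwarz now shows that $\{|u|+|u'|>n^2\}$ and $\{|\alpha|<n^{-C_2}\}$ are negligible for a large constant $C_2$.

Outside these sets, $1/|\bar c|\le n^C$, because $\theta\ge1/n$. Put $k_0=n\exp(-L^{2/3})$. By (5)–(7) and Hoeffding's inequality, we may also discard the records with any of the following properties:

- $|\alpha|>C_3\sqrt L$, for a large constant $C_3$;
- $|k-n\bar\Phi(u)|>n^{2/3}$ or $|k-n\bar\Phi(u')|>n^{2/3}$;
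- $k>k_0$, together with $\min(m,m')<\frac12$ or $\Psi>n^{-1/2}$.

**Step 3: small supports.** A remaining record with $k\le k_0$ has $u,u'\ge L^{1/3}$. In particular $\zeta,\zeta'\ge k^{-1/2}$. Since $1/p\ge\max(\zeta,1+\zeta/2)$, we have

$$q\ge c(1+k^{-1/2}),\qquad q\ge c\,mm'L^{2/3}.\tag{8}$$

If $\bar c^2\le k^{-1/2}/4$, the first bound gives $q\ge1+k^{-1/2}/2$. Then $kc(1-q)^2/(q\bar c^2)\ge1/(8\bar c^2)$. In all cases, therefore,

$$\bar c^{-2}e^{-k\Psi}\le Ck\,e^{-k(q-1-\log q)}.$$

This removes the singular factors in (4) and (5). The remaining exponential is at most one, and it is at most $e^{-kq/4}$ when $q\ge4$. If we bound it by one, support size $k$ contributes at most $(kL)^C$ expected equilibria, because $Q_u(k)\le\min(1,n\bar\Phi(u))$. We improve this bound in two cases.

If $k\le L^{1/3}$, then $mm'\ge1/k$, and (8) forces $|\alpha|\ge L^{1/6}$ or $q\ge L^{1/6}/C$. Either alternative gains a factor $\exp(-L^{1/6}/C)$.

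If $L^{1/3}<k\le k_0$, then $(kL)^C\le k^{4C}$, and (7) disposes of the records with $\min(m,m')<\frac12$. For the others, (8) and $|\alpha|\le C_3\sqrt L$ give $q\ge4$, which gains a factor $e^{-k}$.

Both sums over $k$ are $o(1)$. We let $\mathcal G$ consist of the records that remain.

**Step 4: properties of $\mathcal G$.** On $\mathcal G$, (6) gives $q=1+o(1)$. Both $\bar\Phi(u)$ and $\bar\Phi(u')$ equal $(1+o(1))k/n$.

If one of $u,u'$ were below a negative constant, both would be. Then $pp'$ would exceed one by a constant, contradicting $pp'=c/q$. Hence $u,u'\ge-o(1)$. It follows that $p,p'\le1+o(1)$, and then that $p,p'\ge(1-o(1))c$. Since $1/c-c\le\theta|\alpha|$ and $m,m'\ge\frac12$, we get

$$|u|+|u'|\le C\varrho(1+|\alpha|).$$

The definition of $\Psi$ gives $\mathcal K\le1-c+o(1)\le\theta^2\alpha^2+o(1)$. Together with the identity $\beta^2=k\zeta'^2+2k\mathcal K$, these bounds prove item 2.

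If $u,u'>0$, then $uu'/4\le\zeta\zeta'\le q/c\le C(1+|\alpha|)$. So in every case

$$k/n\ge\tfrac12\bar\Phi(\min(u,u'))\ge e^{-C(1+|\alpha|)},$$

which proves item 1.

Finally, put $\ell=\lambda\sqrt n/\theta=\alpha r\sqrt n$. By item 1, $|\ell|\le e^{C(1+|\alpha|)}$, so $(1+|\alpha|)^4\varphi(\alpha)\le C/(1+\ell^2)$. Item 3 follows, because $d\lambda/(\theta r)\le d\ell$ and each $P_\lambda$ has mass one. ∎

### A.4 PROOF OF THEOREM 3.4

Fix a regular record. By (1),

$$\tilde b^\top\tilde A^{-1}\tilde a=\gamma_1e^\top\tilde a+(\gamma_2g+\gamma_3e)^\top X^{-1}(h+h'e),\qquad h'=\frac{\bar m\alpha+(m-\kappa)h_1}{\kappa}.\tag{9}$$

Take expectations and use (3). Since $|\tau|/(d+\tau^2)\le d^{-1/2}$, we get $\mathbb E^\sharp\mathcal D=1+O(\theta(1+|\alpha|)^2)$.

Lemmas 2.2 and 3.2, with $f=\operatorname{sign}\mathcal D$, give $\int_{\mathcal G}\mathbb E^\sharp\mathcal D\,d\mathcal M=1+o(1)$. By item 3 of Lemma 3.3, it follows that for some constant $\alpha_0$,

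$$\mathcal M(\mathcal G)=1+O(\varrho),\qquad \mathcal M(\mathcal G\cap\{|\alpha|\le\alpha_0\})\ge1/C.\tag{10}$$

Let $g_*=g-g_1e$. By the bounds on rows and columns of $X^{-1}$ in A.2, expression (9) differs from $\gamma_2g_*^\top X^{-1}h$ by a term of root mean square at most $C(1+|\alpha|)(1+|\gamma_3|)$.

The law of $X$ is invariant under right multiplication by orthogonal matrices that fix $e$. Hence $g_*^\top X^{-1}h$ is distributed as $\|g_*\|\,W$, where $W$ is the ratio of a standard Gaussian to a $\chi_3$ variable, all independent.

The density of $W$ is $\frac2\pi(1+w^2)^{-2}$, and $\mathbb EW^2=1$. Integrating the density twice gives $\mathbb E|w-W|=\frac2\pi(1+w\arctan w)$. Thus $\mathbb E|1-sW|=\psi(s)$.

The function $\psi$ is Lipschitz, and $|1-\gamma_2|\le C\theta|\alpha|$. Item 2 of Lemma 3.3 therefore yields

$$\mathbb E^\sharp|\mathcal D|=\psi\big(\theta\sqrt{n/2}\big)+O\big(\theta\sqrt n\,\varrho\,(1+|\alpha|)^2\big),\qquad \mathbb E^\sharp\mathcal D^2\le L^C(1+\theta^2n).\tag{11}$$

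Integrate the first estimate over $\mathcal G$, using (10) and $\psi(s)=\Theta(1+s)$. This proves the asymptotic formula and the upper bound.

For the lower bound, the symmetry $g_*\mapsto-g_*$ gives

$$\mathbb E^\sharp|\mathcal D|\ge\theta\gamma_2\,\mathbb E^\sharp\big|g_*^\top X^{-1}(h+h'e)\big|\ge\theta\gamma_2\Big(\frac2\pi\mathbb E\|g_*\|-C(1+|\alpha|)\Big).$$

When $|\alpha|\le\alpha_0$, this is at least $\theta\sqrt n/C$. Now use (10) and $N\ge1$.

Finally, if $\theta\sqrt n\to0$, then $\mathbb P(N>1)\le\mathbb EN-1\to0$. ∎

## B THE SPECTRUM AT AN EQUILIBRIUM

### B.1 BASIC BACKGROUND

We use the following form of rigidity at the hard edge.

**Theorem B.1** (Alt et al., 2017, Theorem 2.7(iii), Gaussian case). *Let $G$ be a standard Gaussian $d\times d$ matrix, and fix $\epsilon'>0$. With overwhelming probability, for all $w\in[0,d]$, the number of singular values of $\sqrt d\,G$ in $[0,w]$ is*

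$$\frac1\pi\int_0^w\sqrt{4-(v/d)^2}\,dv+O(d^{\epsilon'}).$$

Fix a regular record. Write $\tilde A=\sum_l\sigma_lv_lw_l^\top$ with $\sigma_l$ increasing, and put

$$\omega_l=\sqrt d\,\sigma_l,\quad \hat a_l=v_l^\top\tilde a,\quad \hat b_l=w_l^\top\tilde b,\quad f_l=v_l^\top e,\quad f'_l=w_l^\top e,\quad s=\theta\sqrt d .$$

By the matrix determinant lemma, the eigenvalues of $J$ are $\mu=i\xi/\sqrt d$, where $\xi$ runs over the roots of the real even polynomial $H(\xi)\prod_l(\omega_l^2-\xi^2)$, with

$$H(\xi)=\frac2s-\sum_l\hat a_l\hat b_l\Big(\frac1{\omega_l-\xi}+\frac1{\omega_l+\xi}\Big).$$

**Lemma B.2.** *With overwhelming $\mathbb P^\sharp$-probability, the following event $\mathcal T$ holds.*

1. *Every interval $I\subseteq[0,d]$ of length at least $\Lambda$ contains between $|I|/2$ and $2|I|/3$ of the $\omega_l$.*
2. *If $\omega_l\le d/2$, then $|\hat a_l|$, $|\hat b_l|$, $\sqrt d|f_l|$ and $\sqrt d|f_l'|$ are at most $\Lambda$.*
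3. *The norms $\|\tilde a\|$, $\|\tilde b\|$ and $\|\tilde A\|$ are at most $\Lambda\sqrt d$.*

*Proof.* Under $\mathbb P^*$, $|\det X|$ is a product of independent factors $\|Xe\|\chi_{d-1}\cdots\chi_1$. So $d\mathbb P^\sharp/d\mathbb P^*$ has second moment at most $3d^2$, and we may work under $\mathbb P^*$.

There, $\tilde A$ differs from a standard Gaussian matrix by rank at most two. Item 1 follows from Theorem B.1 and interlacing, since $\frac12<\frac{\sqrt3}\pi<\frac2\pi<\frac23$. Item 3 follows from (1), since $|\gamma_1|\le4$, $\gamma_2\le1$ and $|\tau|+|\gamma_3|\le C\sqrt{Ld}$.

For item 2 we use the minor method of Erdős et al. (2010). Delete the first column of $\tilde A$. If $(\sigma,v,w)$ is a singular triple of this minor, with $w$ padded by a zero, then

$$(\sigma_l-\sigma)(v^\top v_l+w^\top w_l)=f_l'\;v^\top\tilde Ae .$$

Cover $[0,d/2]$ by intervals of length $\Lambda^{1/3}$. With overwhelming probability, each contains at least $\Lambda^{1/3}/3$ of the values $\sqrt d\,\sigma$. The deleted column is independent of the minor and is Gaussian with covariance at least $1/16$ times the identity. So with overwhelming probability each interval contains a value for which $|v^\top\tilde Ae|\ge1/8$.

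The identity then gives $\sqrt d|f_l'|\le16\Lambda^{1/3}$. The same argument for the first row bounds $f_l$. The bounds on $\hat a_l$ and $\hat b_l$ follow from (1), because $g$ and $h$ are independent of $\tilde A$. ∎

We note three facts for later use.

First, suppose that $\mathcal T$ holds, $|\xi|\le d/4$, $\operatorname{Re}\xi\ge0$ and $0<\rho\le1$. Summing over intervals of length $\Lambda$, and using item 3 for $\omega_l>d/2$, gives

$$\sum_{l:\,|\omega_l-\xi|\ge\rho}\frac1{|\omega_l\pm\xi|}\le\frac{C\Lambda}\rho,\qquad \sum_{l:\,|\omega_l-\xi|\ge\rho}\frac{|\hat a_l\hat b_l|}{|\omega_l\pm\xi|}\le\frac{C\Lambda^3}\rho .\tag{12}$$

Second, under $\mathbb P^\sharp$ and given the singular vectors, the $\omega_l$ have density proportional to

$$\prod_{l<l'}(\omega_{l'}^2-\omega_l^2)\,\prod_l\omega_l^2\cdot e^{-\mathcal V},\qquad \mathcal V=\tfrac12\big\|D_\kappa^{-1}\tilde AD_{m'}^{-1}-\tau ee^\top\big\|_F^2 .\tag{13}$$

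Since $\kappa,m'\ge\frac12$, expanding the square gives

$$|\partial\mathcal V/\partial\sigma_l|\le C\sigma_l+C(\|\tilde A\|+|\tau|)|f_lf_l'|.$$

So if we start from a configuration in $\mathcal T$ and move only values $\omega_l$ of size $O(\sqrt d)$, then $|\partial\mathcal V/\partial\omega_l|\le C/\sqrt d$ throughout.

Third, $\mathcal T$ implies $\|\tilde A\|_F^2\ge d^2/16$. Therefore

$$d\operatorname{rad}(J)^2\ge|\operatorname{tr}\tilde A\tilde B^\top|\ge d^2/16-\bar\theta\Lambda^3d^{3/2},$$

and $\operatorname{rad}(J)\ge\sqrt d/5$ on $\mathcal T$.

### B.2 PROOF OF LEMMA 3.5(a)

Put $\delta=\Lambda^{-10}\min(1,s)$ and $M=\sqrt{\delta d}/\Lambda$, so that $n^{1/3}\le M\le\sqrt d$. It suffices to find a zero of $H$ with $|\xi|\le2M$ and $\operatorname{Im}\xi\ge\delta/2$. Indeed, such a zero gives $|\operatorname{Re}\mu|\ge\Lambda^2|\mu|^2/(8\sqrt d)$.

Replace $\tilde a$ and $D_{m'}g$ in (1) by standard Gaussian vectors. The density of $\mathbb P^\sharp$ with respect to the new law is at most $4e^{\alpha^2/2}\le n^C$. It is therefore enough to show that, under the new law, the event that $\mathcal T$ holds and no such zero exists has superpolynomially small probability. Under the new law,

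$$\hat b_l=\gamma_1\sigma_lf_l+m'\gamma_3f_l'+\gamma_2\hat g_l,$$

where all the $\hat a_l,\hat g_l$ are independent standard Gaussians, independent of $\tilde A$. Also $\gamma_2\ge1/(C\sqrt L)$.

**Step 1: choosing the trials.** On $\mathcal T$, every interval of length $\Lambda$ in $[0,d]$ meets a gap of length at least one, and no gap there is longer than $\Lambda$. Hence at least $M/(C\Lambda)$ indices $j\in[M/4,M/2]$ have $\omega_{j+1}-\omega_j\ge1$. Some residue class modulo $\lceil\Lambda^9\rceil$ contains at least $M\Lambda^{-11}$ of them. By a union bound we may fix this class. Let $\mathcal J$ be its intersection with $[M/4,M/2]$.

For $j\in\mathcal J$, write $\omega_j=\bar\omega_j-\delta_j$ and $\omega_{j+1}=\bar\omega_j+\delta_j$. Let $Y_j$ consist of $\delta_j$ and the six variables $\hat a_l,\hat g_l$ with $l\in\{j,j+1,j+2\}$. Condition on everything except $(Y_j)_{j\in\mathcal J}$.

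Call $j$ *isolated* if $\omega_{j-1}$ and $\omega_{j+2}$ are both at distance at least $\frac12$ from $\bar\omega_j$. This property is determined by the conditioning. We may assume that at least $M\Lambda^{-11}$ indices are isolated and that $\mathcal T$ has positive conditional probability. Then, for every $j\in\mathcal J$, those two distances are at most $\Lambda$, and $M/4\le\bar\omega_j\le M+2$.

Let $H_0$ be $H$ with the terms $l\in\{j,j+1,j+2\}$ removed for all $j\in\mathcal J$. It is also determined by the conditioning. For isolated $j$, put

$$R_j=H_0(\bar\omega_j)-\frac{\hat a_{j+2}\hat b_{j+2}}{\omega_{j+2}-\bar\omega_j}.$$

Let $E_j$ be the event that

- (i) $\delta\le\delta_j\le2\delta$;
- (ii) $\Lambda^{-6}\le|R_j|\min(1,s)\le\Lambda^4$;
- (iii) both $|\hat a_j\hat b_j+R_j\delta_j|$ and $|\hat a_{j+1}\hat b_{j+1}-R_j\delta_j|$ are at most $|R_j|\delta_j/100$.

This event depends only on $Y_j$.

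**Step 2: some trial succeeds.** Fix an isolated $j$ and condition also on all the other $Y_{j'}$. By (13), $\delta_j$ ranges over an interval $(0,\ell)$ with $\frac12\le\ell\le\Lambda$. Its density is proportional to

$$\delta_j\,e^{-\mathcal V}\cdot(\bar\omega_j^2-\delta_j^2)^2\prod_{l\ne j,j+1}\big((\omega_l-\bar\omega_j)^2-\delta_j^2\big)\big((\omega_l+\bar\omega_j)^2-\delta_j^2\big).$$

Here $\mathcal V$ varies by $o(1)$. The expression after the dot is decreasing in $\delta_j$, and it loses only a fraction $O(\Lambda\delta^2)$ of its value on $[0,2\delta]$. Hence (i) has probability at least $\delta^2/(C\Lambda^2)$.

Given $\delta_j$, the following hold together with probability at least $1/C$:

- the three values $|\hat b_l|$ lie in $[\Lambda^{-1},\Lambda^2]$;
- $\frac12\le|\hat a_{j+2}|\le1$;
- the two summands of $R_j$ do not have opposite signs.

In that case $|R_j|\ge|H_0(\bar\omega_j)|+\frac12\Lambda^{-2}$. By (12), both $H_0(\bar\omega_j)$ and $R_j$ equal $2/s+O(\Lambda^3)$. Treating the cases $1/s\ge C\Lambda^3$ and $1/s<C\Lambda^3$ separately gives (ii).

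Now $\Lambda^{-16}\le|R_j|\delta_j\le2\Lambda^{-6}$. So (iii) asks each of $\hat a_j,\hat a_{j+1}$ to lie in a subinterval of $[-1,1]$ of length at least $\Lambda^{-18}/50$.

Altogether, $E_j$ has probability at least $\delta^2\Lambda^{-39}$, whatever the other $Y_{j'}$ are. The probability that all trials fail is thus at most

$$\exp(-M\delta^2\Lambda^{-50})=\exp\big(-\sqrt d\,\min(1,s)^{5/2}\Lambda^{-76}\big)\le\exp(-n^\epsilon),$$

because $d=n^{1-o(1)}$ and $s\ge n^{-1/5+\epsilon-o(1)}$.

**Step 3: a successful trial gives a zero.** Assume $\mathcal T\cap E_j$, and write $\xi=\bar\omega_j+\delta_jw$ with $|w-i|\le\frac12$. There are three sources of error.

- The terms that define $R_j$ change by $O(\Lambda^3\delta)$ between $\bar\omega_j$ and $\xi$, by (12).
- The three terms of block $j$ with denominator $\omega_l+\xi$ contribute $O(\Lambda^2/M)$.
- The other blocks contribute $O(\Lambda^2L/\Lambda^9)$.

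Each error is $o(\Lambda^{-6})$, hence $o(|R_j|)$. By (iii), and since $|1\pm w|\ge0.9$,

$$\Big|\frac{H(\xi)}{R_j}-\Big(1-\frac1{1+w}-\frac1{1-w}\Big)\Big|\le0.03+o(1).$$

The comparison function equals $(w^2+1)/(w^2-1)$. It vanishes at $i$ and has modulus at least $3/13$ on the circle $|w-i|=\frac12$. Rouché's theorem supplies the required zero. ∎

### B.3 PROOF OF LEMMA 3.5(b)

Now put $\delta=s\Lambda^4$ and $M=\Lambda\sqrt{\delta d}$, so that $\Lambda\le M\le\sqrt d$. Set $\omega_0=0$.

**Step 1: no small gaps.** We show that, with probability $1-O(n^{-2\epsilon})$, the event $\mathcal T$ holds and

$$\omega_{l+1}-\omega_l>3\delta\qquad\text{for all }0\le l\le M.\tag{14}$$

On $\mathcal T$, for each such $l$ there is $1\le j\le\Lambda$ with $\omega_{l+j+1}-\omega_{l+j}\ge1$. Fix $l$ and $j$. Consider the event that $\mathcal T$ holds, this latter gap is at least one, and $\omega_{l+1}-\omega_l\le3\delta$.

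Condition on the singular vectors, on the values outside the block $\omega_{l+1},\dots,\omega_{l+j}$, and on the differences within the block. Assume that the event retains positive probability. By (13), the remaining variable $w=\omega_{l+1}-\omega_l$ has a density of the form $w\,\phi(w)$.

As $w$ increases, the only factors of (13) that can decrease are $e^{-\mathcal V}$ and the differences with values above the block. For $w\le\frac12$, these differences stay at least $\frac12$. So (12) gives $(\log\phi)'\ge-C\Lambda^2\ge-\Lambda^3$ on $(0,\frac12)$.

Comparing $(0,3\delta]$ with $[\Lambda^{-3}/2,\Lambda^{-3}]$, we find that the conditional probability is at most $C\delta^2\Lambda^6$. Summing over $l$ and $j$ gives

$$CM\delta^2\Lambda^7=C\sqrt d\,s^{5/2}\Lambda^{18}=O(n^{-2\epsilon}).$$

**Step 2: locating the roots.** Assume $\mathcal T$ and (14). We must show that every root satisfies $|\operatorname{Im}\xi|\le|\xi|^2/(\Lambda d)$. By symmetry, we may take $\operatorname{Re}\xi\ge0$.

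If $|\xi|>d/4$ and $\xi$ is not real, then $H(\xi)=0$ gives

$$|\operatorname{Im}\xi|\le s\|\tilde a\|\|\tilde b\|\le s\Lambda^2d.$$

This is enough, since $s\Lambda^3=o(1)$.

If $|\xi|\le d/4$ and $\xi$ is at distance at least $\delta$ from every $\omega_l$, then (12) gives

$$\big|\tfrac s2H(\xi)-1\big|\le Cs\Lambda^3/\delta<1.\tag{15}$$

Thus every root with $|\xi|\le d/4$ lies within $\delta$ of some $\omega_l$. When $|\xi|\ge M$ this suffices, because $\delta=M^2/(\Lambda^2d)$.

When $|\xi|<M$, the nearby value has $\omega_l\le M+1$, and so $l\le M$. By (14), inequality (15) holds on the circle of radius $\delta$ around $\omega_l$. By Rouché's theorem, the polynomial has exactly one root inside that circle. Nonreal roots come in conjugate pairs, so this root is real. ∎

### B.4 PROOF OF MAIN RESULT

We may assume that $\epsilon\le1/10$. By Lemma 3.3, with high probability every equilibrium has a regular record.

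Apply Lemma 3.2 to the indicator that a regular equilibrium violates the relevant conclusion of Lemma 3.5. Let $\pi_n$ bound the $\mathbb P^\sharp$-probability of a violation. By Cauchy–Schwarz, (11) and $\mathcal M(\mathcal G)\le C$, the expected number of violating equilibria is at most

$$L^C(1+\theta\sqrt n)\sqrt{\pi_n}.$$

This is $o(1)$ in both regimes. So with high probability the conclusion of Lemma 3.5 holds at every equilibrium.

(a) Every equilibrium has an eigenvalue with $|\operatorname{Re}\mu|\operatorname{rad}(J)\ge\Lambda|\mu|^2/5$. By Lemma 2.3(a), it is unstable at every step size. By Lemma 2.4, neither algorithm converges to an equilibrium, except for countably many $\eta$. Finally, any limit $z$ of OGA satisfies $z=\Pi(z+\eta F(z))$ and is therefore an equilibrium.

(b) Uniqueness follows from Theorem 3.4. With high probability,

$$\operatorname{rad}(J)\le\|A\|+\theta\|a\|\|b\|\le(2+o(1))\sqrt n,$$

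so $\eta\operatorname{rad}(J)\le0.45$. Since $d=n^{1-o(1)}$, we also have $1/(\Lambda\sqrt d)=o(\eta)$. Lemma 2.3(b) completes the proof. ∎
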